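# Sharp Asymptotics for the Cost of Universal Approximation by Randomised Quantum Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang et al. showed that an average of states generated by random circuits of fixed size can approximate any $n$-qubit state. The time cost of their method is proportional to $1/x^2$, where $x$ is the squared norm of the average. We determine how large $x$ can be. Among circuits with a fixed layout and $K$ parameterised rotation gates, where $K/n\to\infty$ and $K=O(2^n/n)$, the largest $x$ compatible with universal approximation is $(1+o(1))(1-K^{-K/2^{n+1}})$. More generally, reaching fidelity $F$ with every state at a given $x$ takes
$$(1+o(1))\,2^{n+1}\ln\frac{1}{1-f}\Big/\ln\frac{2^nf}{1-f},\qquad f=Fx,$$
rotations, provided that $f<1$ and $2^nf/(n\ln n)\to\infty$. The lower bound allows arbitrary fixed unitaries between the rotations. It is attained by a circuit of single-qubit rotations and CNOT gates with no ancilla qubits. Setting $x=1$ gives the optimal rotation number for deterministic circuits. For example, about $13.3\times2^n/n$ rotations are asymptotically necessary and sufficient to prepare every state with fidelity $0.99$. The results concern expressive power with a guiding network of unrestricted width, and they do not address training.

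## I. Introduction

Gates and repetitions are two basic resources of a quantum computation, and on noisy hardware gates are the scarcer one. Variational quantum algorithms therefore work with a short parameterised circuit [1]. Such a circuit reaches only a small part of the state space, which limits the accuracy of the algorithm.

Yang et al. [2] proposed to enlarge this part by spending repetitions. They draw the circuit parameters at random, with a distribution and a phase supplied by a neural network, and use the average state as the variational wavefunction. The squared norm $x$ of the average sets the time cost: their sample size is proportional to $1/x^2$. Their universal approximation theorem states that every state can be approximated if the circuit states span the Hilbert space and $x$ may be arbitrarily small. It gives no value of $x$. This leaves open how much time universal approximation needs at a given gate number, and which circuit needs the least.

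The closest earlier results concern deterministic state preparation (see Ref. [3] for a recent survey). Exact preparation of every $n$-qubit state needs $2^{n+1}-2$ parameters and is achieved with multiplexed rotations [4]. At fixed error, Knill proved that $\Omega(2^n/n)$ two-qubit gates are necessary [5]. Related net arguments bound the overlap of random states with product states [6] and the covering numbers of variational circuits [7]. Rosenthal attained $O(2^n/n)$ gates using Lupanov's Boolean circuits [8, 9]. His construction has exponentially many ancilla qubits and a layout that depends on the target. Without ancillas, any finite gate set needs $\Omega(2^n/\log n)$ gates [10]. These results do not identify a leading constant. Nor do they show that the order $2^n/n$ is attainable by an ansatz, that is, by one circuit on $n$ qubits in which only the angles change.

In this work, we solve the problem asymptotically, including the leading constant. The answer is expressed by
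$$K_0(n,f)=\frac{2^{n+1}\ln\frac1{1-f}}{\ln\frac{2^nf}{1-f}}.\tag{1}$$
At fixed $f$, this formula has a simple meaning. Describing a state with fidelity $f$ takes about $2^n\log_2\frac1{1-f}$ bits, and each of $K$ rotation angles can contribute $\frac12\log_2K$ of them.

We prove four results. Firstly, for every ansatz, the worst-case fidelity $F$ and the cost parameter $x$ are constrained only through their product $f=Fx$. Secondly, as $2^nf\to\infty$, every ansatz needs at least $\max\{n,(1-o(1))K_0\}$ rotations. Thirdly, in the same limit, $n+(1+o(1))K_0$ single-qubit rotations and at most as many CNOT gates suffice, without ancillas. The two bounds agree asymptotically except when $K_0$ is of order $n$, where a factor of at most two remains. Lastly, for $n\ll K\ll2^n/n$, the optimal time-cost factor of universal approximation is
$$\frac1{x^2}=(1+o(1))\frac{4^{n+1}}{(K\ln K)^2}.\tag{2}$$

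Section II sets up the random-circuit framework. Section III states the results and describes the optimal circuit. The proofs are in the appendices.

## II. Variational wavefunctions from random circuits

This section recalls the framework of Ref. [2] and the circuit decompositions that we use. It then defines the quantities to be optimised. Throughout, $d=2^n$.

### A. Preliminaries

#### 1. Sample space

A *$K$-rotation ansatz* is a circuit
$$U(\theta)=V_Ke^{-i\vartheta_K\sigma_K}\cdots V_1e^{-i\vartheta_1\sigma_1}V_0,\qquad\theta\in[0,2\pi]^K.\tag{3}$$
Each $\sigma_j$ is a Hermitian unitary, such as a Pauli operator. Each $V_j$ is an arbitrary unitary independent of $\theta$. We call the list of the $\sigma_j$ and $V_j$ the *layout*. The sample space $\Omega$ is the set of states $|\phi(\theta)\rangle=U(\theta)|0\rangle^{\otimes n}$. Tying several gates to one parameter only shrinks $\Omega$, so our lower bounds also cover that case, with $K$ counting gates.

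An ansatz is *elementary* if it consists only of single-qubit Pauli rotations and CNOT gates. It has *size* at most $K$ if it contains at most $K$ gates of each type. A fixed single-qubit gate is a product of three rotations up to a phase. We include these rotations in the size and may regard their angles as parameters.

#### 2. Guiding function

The variational wavefunction is
$$|\psi\rangle=\frac{\int d\theta\,\alpha(\theta)|\phi(\theta)\rangle}{\int d\theta\,|\alpha(\theta)|},\qquad\alpha(\theta)=e^{-A(\theta)}e^{iB(\theta)}.\tag{4}$$
Here $A$ and $B$ are the outputs of a rectifier network with one hidden layer. As in the universal approximation theorem of Ref. [2], the width of the layer is unrestricted.

#### 3. Multiplexed rotations

A *multiplexer* with $m$ control qubits and angle table $\omega\in\mathbb R^{2^m}$ is the gate
$$R(\omega)=\sum_{s\in\{0,1\}^m}|s\rangle\langle s|\otimes e^{-i\omega_sZ}.\tag{5}$$
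We use three standard facts [4, 11]. In each, the layout is independent of the target and global phases are ignored.

1. $R(\omega)$ has an elementary circuit of size $2^m$. The same holds with $Y$ in place of $Z$.
2. Any $n$-qubit state can be prepared with one $Y$ multiplexer and one $Z$ multiplexer for each $m=0,\dots,n-1$. The total size is less than $2^{n+1}$.
3. Any $\nu$-qubit unitary has an elementary circuit of size $O(4^\nu)$.

### B. Expressive power and time cost

For $0<x<1$, let $\mathcal V_x$ be the set of normalised states $|\widetilde\psi\rangle=|\psi\rangle/\|\psi\|$ with $\|\psi\|^2\ge x$. Theorem 1 of Ref. [2] evaluates observables in these states with a sample size proportional to $1/x^2$. Following that work, we measure the time cost by $x$. All our optimality statements about time refer to this measure.

We measure the expressive power by the worst-case fidelity
$$\mathcal F(\Omega,x)=\inf_\varphi\ \sup_{\widetilde\psi\in\mathcal V_x}|\langle\varphi|\widetilde\psi\rangle|^2,\tag{6}$$
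where $\varphi$ ranges over unit vectors. Universal approximation at cost $x$ means $\mathcal F=1$. Also, $1-\mathcal F$ is the worst-case error in the ground-state energy over Hamiltonians with $0\le H\le\mathbb 1$. Indeed, the energy error is at most the infidelity with a ground state, with equality for $H=\mathbb 1-|\varphi\rangle\langle\varphi|$.

The corresponding quantities for the deterministic circuit are
$$h_\Omega(\varphi)=\max_\theta|\langle\varphi|\phi(\theta)\rangle|,\qquad f(\Omega)=\min_\varphi h_\Omega(\varphi)^2.\tag{7}$$
For $0<f<1$, let $K^*(n,f)$ be the least $K$ for which some $K$-rotation ansatz has $f(\Omega)\ge f$. Let $K^*_{\rm el}(n,f)$ be the least size of an elementary ansatz with this property. Clearly $K^*\le K^*_{\rm el}$.

## III. Optimal expressive power

### A. Exact form of the power-cost trade-off

Our first result expresses the whole trade-off curve of an ansatz through the single number $f(\Omega)$.

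**Proposition 1.** *For every ansatz and every $0<x<1$,*
$$\mathcal F(\Omega,x)=\min\{1,f(\Omega)/x\}.\tag{8}$$
*The upper bound on $\mathcal F$ remains valid for arbitrary guiding functions.*

Appendix A contains the proof. It rests on the convex duality between overlaps and one-norms of coefficients, familiar from the stabiliser extent [12].

Universal approximation is thus possible exactly when $x\le f(\Omega)$. The least rotation number that gives worst-case fidelity $F$ at cost $x$ is $K^*(n,Fx)$. It remains to compute $K^*$.

### B. Lower bound on the gate number

**Theorem 1.** *Let $1/d\le f<1$ and $y=(d-1)f/(1-f)$. For every $K$-rotation ansatz and a Haar-random state $\varphi$,*
$$\Pr\left[h_\Omega(\varphi)^2\ge f\right]\le(1-f)^{d-1}(4y)^{(K+3)/2}.\tag{9}$$
*Moreover,*
$$K^*(n,f)\ge\max\left\{n,\ \frac{2(d-1)\ln\frac1{1-f}}{\ln(4y)}-3\right\}.\tag{10}$$

See Appendix B for the proof. The usual net of spacing $1/K$ assigns $\log_2K$ bits to each angle, which loses a factor of two. We instead compare the maximum over $\theta$ with a high moment, in the manner of Ref. [13].

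The theorem extends in two ways. It holds with any number of ancillas if the target is $|\varphi\rangle\otimes|0\cdots0\rangle$. It also holds for a union of $N_L$ layouts, with the right side of Eq. (9) multiplied by $N_L$. Elementary $n$-qubit circuits of size $K$ have $n^{O(K)}$ layouts. Hence, when $\ln y/\ln n\to\infty$, their size must be at least $(1-o(1))K_0$ even if the layout is random or depends on the target.

### C. Construction of the optimal ansatz

#### 1. Compressed multiplexer

The main component is a multiplexer with fewer gates than table entries.

**Lemma 1.** *For all sufficiently large $m$ and every integer $b\ge1$, there is an elementary circuit on $m+1$ qubits of size at most*
$$(1+o(1))\,2^m\,\frac{b}{b+m/2}\tag{11}$$
*with the following property. For every table $\omega$, its angles can be set so that it equals $R(\omega')$ up to a phase, for some $\omega'$ with $\|\omega'-\omega\|_\infty\le2\pi2^{-b}$. The term $o(1)$ vanishes as $m\to\infty$, uniformly in $b$.*

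The proof is in Appendix C. One real number $\eta$ can set the values $\eta,2^b\eta,2^{2b}\eta,\dots$ modulo one independently, each to accuracy $2^{-b}$. This is the idea of bit extraction in neural networks [14]. A rotation gate does not supply such large multipliers, because flipping its qubit only changes the sign of the angle.

We obtain them collectively from the coin-weighing matrices of Lindström [15] and Cantor and Mills [16]. After a linear change of variables, a zero-one matrix with $2^r$ columns supplies multipliers of nearly $2^{r/2}$ for almost all of its $2^r$ variables. The required sign flips are computed without ancillas by the one-qubit version of Barrington's construction [17, 18].

The gain does not rely on infinite precision. Rounding each of $K$ angles to $\log_2(K/\epsilon)+O(1)$ bits changes a circuit by at most $\epsilon$.

#### 2. Low-cost limit

When $f\to1$, we take the exact state-preparation circuit and compress its large multiplexers with $b\approx\frac12\log_2\frac1{1-f}$. The tables have about $2^{n+1}$ entries in total, so Eq. (11) gives $(1+o(1))K_0$.

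#### 3. Finite cost

For fixed $f$, rounding each angle separately loses a constant factor. We instead split the amplitudes into blocks and approximate each block as a whole with a small ansatz.

**Lemma 2.** *Fix $0<f<1$ and let $N=2^\nu\to\infty$. There are traceless Hermitian unitaries $P_1,\dots,P_k$ on $\mathbb C^N$, with*
$$k\le(1+o(1))\frac{2N\ln\frac1{1-f}}{\ln N},\tag{12}$$
*such that the function*
$$h(\chi)=\max_{\vartheta_1,\dots,\vartheta_k}\left|\langle\chi|e^{-i\vartheta_kP_k}\cdots e^{-i\vartheta_1P_1}|0\rangle\right|\tag{13}$$
*has Haar average $\mathrm E[h]\ge\sqrt f-o(1)$.*

We prove the lemma in Appendix D. The rotations are added greedily, as in the construction of linear covering codes [19]. Each multiplies the volume of the covered states by $N^{1/2-o(1)}$.

The full ansatz runs this small circuit on all blocks in superposition, with one compressed multiplexer for each $P_j$. A single unitary shared by all blocks converts the average guarantee into a worst-case one. Unbiased rounding makes the error of each multiplexer second order, as in the mixing arguments of Campbell and Hastings [20, 21]. As a result, $b\approx\frac12\log_2N$ bits per entry suffice.

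#### 4. High-cost limit

When $f\to0$, single-qubit rotations select a computational basis state on some of the qubits. The finite-cost ansatz acts on the others.

Together, the three constructions give our main result. Its proof is in Appendix E.

**Theorem 2.** *Along every sequence of pairs $(n,f)$ with $0<f<1$ and $2^nf\to\infty$,*
$$\max\{n,(1-o(1))K_0\}\le K^*\le K^*_{\rm el}\le n+(1+o(1))K_0.\tag{14}$$
*In particular, if $n\to\infty$ and $2^nf/(n\ln n)\to\infty$, then both $K^*$ and $K^*_{\rm el}$ equal $(1+o(1))K_0(n,f)$.*

For deterministic circuits, fidelity $0.99$ takes $(2\log_2100+o(1))2^n/n$ rotations. Infidelity $2^{-n}$ takes $(1+o(1))2^n$ rotations, half of the exact parameter count. The full count $2^{n+1}$ is approached only at infidelity $2^{-\omega(n)}$.

### D. Time cost versus gate number

Let $x_{\max}(n,K)$ be the supremum of $f(\Omega)$ over all $K$-rotation ansatz circuits. By Proposition 1, it is the threshold for universal approximation. At any $0<x<1$, the best worst-case fidelity is $\min\{1,x_{\max}/x\}$.

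**Theorem 3.** *If $n\to\infty$, $K/n\to\infty$ and $K=O(2^n/n)$, then*
$$x_{\max}(n,K)=(1+o(1))\left(1-K^{-K/2^{n+1}}\right).\tag{15}$$
*This value is asymptotically attained by elementary circuits of size at most $K$.*

The proof is in Appendix F. For $K=o(2^n/n)$, the right side is $(1+o(1))K\ln K/2^{n+1}$, which gives Eq. (2). In comparison, using exact state preparation in the high-cost construction gives $x$ of order $K/2^n$. The optimal ansatz reduces the time cost by a further factor of order $\ln^2K$.

## IV. Conclusions

We have found the optimal quantitative form of the universal approximation theorem for randomised circuits. Fidelity and time cost enter through the product $Fx$, and the required rotation number is given by Eq. (1) whenever that expression is much larger than $n$. One formula covers exponential time cost, constant time cost and nearly exact deterministic preparation. In this range, arbitrary fixed unitaries and clean ancillas give no asymptotic advantage in rotation number over CNOT gates on the system qubits.

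Several limitations remain. Our bounds differ by up to a factor of two when $K_0=\Theta(n)$. The constant is sharp for rotations, and we do not claim that it is optimal for CNOT gates. The error terms in the upper bound decay slowly, so the construction is not intended for small $n$. Finally, we prove that good parameters exist, but not that training finds them.

## Appendix A: Proof of Proposition 1

For any guiding function, Eq. (4) gives $|\langle\varphi|\psi\rangle|\le h_\Omega(\varphi)$. Hence $|\langle\varphi|\widetilde\psi\rangle|^2\le h_\Omega(\varphi)^2/x$ on $\mathcal V_x$. This proves the upper bound.

For the lower bound, write $f=f(\Omega)$. Let $\mathcal C$ be the set of finite sums $\sum_i\beta_i|\phi(\theta_i)\rangle$ with $\sum_i|\beta_i|\le1$. It is compact and convex, and its support function in a unit direction $\varphi$ is $h_\Omega(\varphi)\ge\sqrt f$. By the separating hyperplane theorem, $\mathcal C$ contains the ball of radius $\sqrt f$.

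We claim that if $v\in\mathcal C$ and $\|v\|^2>x$, then $v/\|v\|$ lies in the closure of $\mathcal V_x$. Write $v=\sum_i\beta_i|\phi(\theta_i)\rangle$ with distinct $\theta_i$, nonzero $\beta_i$ and $\sum_i|\beta_i|\le1$. Choose continuous probability densities $g_i$ with small disjoint supports around the $\theta_i$. For $\zeta>0$, put
$$A=-\ln\Big(\zeta+\sum_i|\beta_i|g_i\Big),$$
and let $B$ be a continuous function equal to $\arg\beta_i$ on the support of $g_i$.

As the supports shrink and $\zeta\to0$, the vector in Eq. (4) tends to $v/\sum_i|\beta_i|$, whose squared norm exceeds $x$. Rectifier networks with one hidden layer approximate continuous functions uniformly on compact sets [22], and Eq. (4) is continuous under uniform changes of $A$ and $B$. The claim follows.

Now fix $\varphi$. If $x<f$, apply the claim to $v=\sqrt f\,\varphi$. If $x\ge f$, choose $\theta$ and $\gamma$ with $e^{i\gamma}\langle\varphi|\phi(\theta)\rangle\ge\sqrt f$. The segment from $\sqrt f\,\varphi$ to $e^{i\gamma}\phi(\theta)$ lies in $\mathcal C$, and all its points have inner product at least $\sqrt f$ with $\varphi$. For each $x'\in(x,1)$, it contains a point of squared norm $x'$. The normalised point has fidelity at least $f/x'$ with $\varphi$. Apply the claim and let $x'\downarrow x$. ∎

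## Appendix B: Proof of Theorem 1

Fix $\varphi$ and an integer $k\ge1$. As a function of any one angle, $g(\theta)=\langle\varphi|\phi(\theta)\rangle$ has the form $a_+e^{i\vartheta}+a_-e^{-i\vartheta}$. Its maximum modulus is $|a_+|+|a_-|$, and for some $\vartheta_0$,
$$|g|\ge(|a_+|+|a_-|)\,|\cos(\vartheta-\vartheta_0)|.$$
The mean of $\cos^{2k}$ is $4^{-k}\binom{2k}k\ge1/(2\sqrt k)$. Applying this to the $K$ angles in turn gives
$$h_\Omega(\varphi)^{2k}\le(2\sqrt k)^K\,\mathrm E_\theta|g(\theta)|^{2k},\tag{B1}$$
where $\theta$ is uniform.

Let $D=d-1$. For any vector $v$ with $\|v\|\le1$, the Haar moment satisfies $\mathrm E_\varphi|\langle\varphi|v\rangle|^{2k}\le\binom{D+k}k^{-1}$. This also covers a circuit state whose ancillas have been projected onto $|0\cdots0\rangle$. Markov's inequality yields
$$\Pr[h_\Omega^2\ge f]\le\frac{(4k)^{K/2}}{f^k\binom{D+k}k}.\tag{B2}$$

Since $df\ge1$, we have $y\ge1$. Take $k=\lfloor y\rfloor$, so that $f=y/(D+y)\ge k/(D+k)$. The standard estimate [23, Chap. 10, Lemma 7]
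$$\binom{D+k}k\ge\frac1{\sqrt{8k}}\left(\frac{D+k}k\right)^k\left(\frac{D+k}D\right)^D$$
then gives
$$f^k\binom{D+k}k\ge\frac{(1+k/D)^D}{\sqrt{8k}}\ge\frac{(1+y/D)^D}{e\sqrt{8y}}=\frac{(1-f)^{-D}}{e\sqrt{8y}}.$$
The right side of Eq. (B2) is therefore at most $e\sqrt2\,(1-f)^D(4y)^{(K+1)/2}$. Since $e\sqrt2<4\le4y$, Eq. (9) follows.

If $f(\Omega)\ge f$, the probability in Eq. (9) equals one. This gives the second term in Eq. (10).

For the first term, expand each rotation as $\cos\vartheta_j-i\sin\vartheta_j\,\sigma_j$. All circuit states lie in the span of $2^K$ fixed vectors. If $K<n$, some $\varphi$ is orthogonal to all of them, and $f(\Omega)=0$. ∎

## Appendix C: Proof of Lemma 1

Call a real matrix $Q$ *$\delta$-dense* if, for every real vector $\tau$, there is a real vector $\eta$ such that each entry of $Q\eta-\tau$ is within $\delta$ of an integer. Deleting rows preserves this property.

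### 1. A dense matrix with large entries

Let $p,\rho,b$ be positive integers and $q=\lceil pb/(b+\rho)\rceil$. We construct a $2^{-b}$-dense $p\times q$ matrix $Q$ with entries in $\{0,1,2,4,\dots,2^\rho\}$.

Its rows are linear forms in $\eta_1,\dots,\eta_q$ of two types.

- For $j=1,\dots,q-1$, take the form $2^\rho\eta_j+\eta_{j+1}$.
- For $l=0,\dots,\lfloor q\rho/b\rfloor$, write $lb=(j-1)\rho+e$ with integers $1\le j\le q$ and $0\le e\le\rho$. Take the form $2^e\eta_j$.

There are $\lfloor q(b+\rho)/b\rfloor\ge p$ rows.

Given target values, solve the equations of the first type exactly in terms of $\eta_1$. Then $\eta_j$ equals $(-2^\rho)^{j-1}\eta_1$ plus a constant. Row $l$ of the second type therefore equals $\pm2^{lb}\eta_1$ plus a constant.

Put $\eta_1=\sum_l2^{-lb}\zeta_l$. Choose $\zeta_0,\zeta_1,\dots\in[-\frac12,\frac12]$ in order, so that row $l$ meets its target modulo one when the terms after $\zeta_l$ are omitted. The omitted terms contribute at most $\frac12\sum_{i\ge1}2^{-ib}\le2^{-b}$. The matrix is thus $2^{-b}$-dense, and we keep $p$ of its rows.

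### 2. A dense matrix with entries zero and one

Identify subsets of $[r]=\{1,\dots,r\}$ with their indicator vectors. Call $T\subseteq[r]$ *heavy* if $|T|>\rho$, and *light* otherwise. For heavy $T$ and $0\le e\le\rho$, let $T_e$ consist of the $e+1$ smallest elements of $T$. For $u\in\{0,1\}^r$, define
$$g_{T,e}(u)=\frac12\Big[1+\prod_{l\in T_e}(2u_l-1)\Big]\prod_{l\in T\setminus T_e}u_l\ \in\{0,1\}.\tag{C1}$$
This multilinear polynomial involves only variables in $T$. The coefficient of its top monomial $\prod_{l\in T}u_l$ is $2^e$.

Define a zero-one matrix $\Gamma$ with rows $(T,i)$, where $T\subseteq[r]$ and $i\in[p]$. It has two types of columns.

- There is a column $(u,j)$ for each $u\subseteq[r]$ and $j\in[q]$. Its entry in row $(T,i)$ is $g_{T,e}(u)$ if $T$ is heavy and $Q_{ij}=2^e$. The entry is zero if $T$ is light or $Q_{ij}=0$.
- For each row with light $T$, there is a column equal to one in that row and zero elsewhere.

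We show that $\Gamma$ is $2^{-b}$-dense. Light rows are set exactly by their own columns. For heavy rows, replace the variables $z_{u,j}$ by
$$\eta_{T,j}=\sum_{u\supseteq T}z_{u,j}.$$
This change of variables is triangular with unit diagonal, so it is invertible. Expanding Eq. (C1) in monomials gives
$$(\Gamma z)_{T,i}=\sum_jQ_{ij}\eta_{T,j}+\big(\text{a linear function of the }\eta_{T',j}\text{ with }T'\subsetneq T\big).\tag{C2}$$
Set $\eta_T=0$ for light $T$, and choose the remaining vectors $\eta_T$ in order of increasing $|T|$. At each step the last term is already fixed. The density of $Q$ then lets us meet all $p$ targets to accuracy $2^{-b}$ modulo one.

Now take
$$w=\lceil\sqrt m\rceil,\quad p=2^{\lceil2\log_2m\rceil},\quad r=m-w-\log_2p,\quad\rho=\lfloor r/2-r^{2/3}\rfloor.$$
By Hoeffding's inequality, the fraction of light sets is at most $\exp(-2r^{1/3})$. The number $C$ of columns therefore satisfies
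$$\frac{C+1}{p2^r}\le\frac b{b+\rho}+\frac2p+\exp(-2r^{1/3})=(1+o(1))\frac b{b+m/2}.\tag{C3}$$
The last step is uniform in $b$, because $b/(b+\rho)\ge1/m$ and $\rho=(1-o(1))m/2$.

### 3. Computing a column without ancillas

Say that a circuit *flips on* a Boolean function $g$ if it equals $\sum_t|t\rangle\langle t|\otimes c_tX^{g(t)}$ for some phases $c_t$. A CNOT gate flips on a single variable, and appending $X$ negates the function.

Suppose we have circuits for $g$ and $g'$. Conjugating the target qubit turns $X^{g'}$ into $\mathsf H^{g'}$, where $\mathsf H$ is the Hadamard gate. The product $\mathsf H^{g'}X^g\mathsf H^{g'}X^g$ equals $iY$ if $g=g'=1$, and the identity otherwise. One more conjugation gives a circuit that flips on $g\wedge g'$. By induction, a formula of depth $\Delta$ has such a circuit of size $O(4^\Delta)$.

Fix a column $c$ of $\Gamma$ and view it as a Boolean function of the bits of $t=(T,i)$. It can be evaluated in one pass with $\mathrm{poly}(m)$ memory states. For a column $(u,j)$, first store $i$. Then scan $T$, keeping the number of elements seen, one bit for the first product in Eq. (C1), and one bit for the second. A column of the other type is an equality test.

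Such a computation has a formula of depth $O(\log^2m)$. To see this, express a transition over an interval as an OR, over the middle memory state, of the AND of two transitions over half intervals. There are $O(\log m)$ levels, each of depth $O(\log m)$. Hence there is a circuit $W_c$ that flips on $t\mapsto\Gamma_{tc}$ and has size $2^{O(\log^2m)}=o(2^w)$.

### 4. The circuit

Split the $m$ control bits as $s=(a,t)$, where $a$ has $w$ bits and $t$ labels a row of $\Gamma$. For each column $c$, apply $W_c$, then an exact multiplexer controlled only by $a$ with angles $\gamma_{c,a}$, and then $W_c^\dagger$. The phases of $W_c$ cancel. On the control state $|a,t\rangle$, the target is rotated by $(1-2\Gamma_{tc})\gamma_{c,a}$.

Add one more multiplexer controlled by $a$, with angles $-\sum_c\gamma_{c,a}$. With $\gamma_{c,a}=-\pi z^{(a)}_c$, the total angle is $2\pi(\Gamma z^{(a)})_t$. Since $\Gamma$ is $2^{-b}$-dense, each $z^{(a)}$ can be chosen so that these angles are within $2\pi2^{-b}$ of $\omega_{a,t}$ modulo $2\pi$.

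The size is $(C+1)(1+o(1))2^w$. Since $p2^r2^w=2^m$, Eq. (C3) gives Eq. (11). ∎

## Appendix D: Proof of Lemma 2

Let $\mu$ be the invariant probability measure on unit vectors of $\mathbb C^N$ modulo phase. We use the following standard facts [24, Chap. 12].

- $L^2(\mu)=\bigoplus_{j\ge0}\mathcal H_j$, where the $\mathcal H_j$ are pairwise inequivalent irreducible representations of $U(N)$.
- $\mathcal H_j$ contains the function $(\chi_1\bar\chi_2)^j$.
- $\mathcal H_0\oplus\cdots\oplus\mathcal H_J$ consists of the polynomials of bidegree $(J,J)$ in $(\chi,\bar\chi)$. Its dimension is at most $N^{2J}$.

### 1. Averaging over one random rotation

For a traceless Hermitian unitary $P$, define
$$(\Pi_Pg)(\chi)=\frac1\pi\int_{-\pi/2}^{\pi/2}g(e^{i\vartheta P}\chi)\,d\vartheta.$$
Since $e^{i\pi P}=-\mathbb 1$ acts trivially on states, this is an average over a compact group. Hence $\Pi_P$ is an orthogonal projection.

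Let $P$ be a Haar-random conjugate of $Z$ on the first qubit, and put $\mathcal T=\mathrm E[\Pi_P]$. This operator commutes with $U(N)$, so it acts on $\mathcal H_j$ as a scalar $t_j\in[0,1]$. We claim that, for $j\ge1$,
$$t_j\le\frac4N+\sqrt{\frac\pi{2j}}.\tag{D1}$$

Evaluate $\mathcal T$ on the function $(2\chi_1\bar\chi_2)^j$ at the point $\chi=(1,1,0,\dots,0)/\sqrt2$. Let $\Pi^\perp$ project onto coordinates $3,\dots,N$, and let $\chi'=e^{i\vartheta P}\chi$. Then
$$|2\chi'_1\bar\chi'_2|\le1-\|\Pi^\perp\chi'\|^2=1-\sin^2\vartheta\,\|\Pi^\perp P\chi\|^2.$$
The second Haar moment gives
$$\mathrm E\big[P|\chi\rangle\langle\chi|P\big]=\frac{N\mathbb 1-|\chi\rangle\langle\chi|}{N^2-1}.$$
Thus $1-\|\Pi^\perp P\chi\|^2$ has mean $(2N-1)/(N^2-1)\le2/N$. By Markov's inequality, $\|\Pi^\perp P\chi\|^2\ge\frac12$ except with probability at most $4/N$. Using $|\sin\vartheta|\ge2|\vartheta|/\pi$, we obtain
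$$t_j\le\frac4N+\frac1\pi\int_{-\infty}^\infty e^{-2j\vartheta^2/\pi^2}d\vartheta,$$
which is Eq. (D1).

### 2. Growth of small sets

Put $J=\lfloor N/\ln^2N\rfloor$. Let $\mathcal S$ be a compact set with $0<\mu(\mathcal S)\le N^{-2J-1}$.

By invariance, the kernel of the projection onto $\mathcal H_0\oplus\cdots\oplus\mathcal H_J$ is constant on the diagonal, where it equals the dimension. By Cauchy–Schwarz, it is bounded by $N^{2J}$ everywhere. The component of $1_{\mathcal S}$ in this space therefore has squared norm at most $N^{2J}\mu(\mathcal S)^2\le\mu(\mathcal S)/N$. With Eq. (D1), for large $N$,
$$\mathrm E\|\Pi_P1_{\mathcal S}\|^2=\langle1_{\mathcal S},\mathcal T1_{\mathcal S}\rangle\le\mu(\mathcal S)\left(\frac5N+\sqrt{\frac\pi{2J}}\right)\le\frac{2\mu(\mathcal S)}{\sqrt J}.$$

Choose $P$ for which $\|\Pi_P1_{\mathcal S}\|^2$ is at most this bound, and let $\mathcal S'=\bigcup_\vartheta e^{-i\vartheta P}\mathcal S$. The function $\Pi_P1_{\mathcal S}$ vanishes outside the compact set $\mathcal S'$ and has integral $\mu(\mathcal S)$. Hence $\mu(\mathcal S)^2\le\mu(\mathcal S')\|\Pi_P1_{\mathcal S}\|^2$, and
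$$\mu(\mathcal S')\ge\tfrac12\sqrt J\,\mu(\mathcal S).\tag{D2}$$

### 3. Greedy choice of the rotations

Start with $\mathcal S_0=\{\chi:|\langle\chi|0\rangle|^2\ge f\}$, which has measure $(1-f)^{N-1}$. Use Eq. (D2) to choose $P_1,P_2,\dots$, and stop at the first $k$ with $\mu(\mathcal S_k)>N^{-2J-1}$. Since measures are at most one,
$$k\le\frac{(N-1)\ln\frac1{1-f}}{\ln(\sqrt J/2)}.$$
This proves Eq. (12).

By construction, $\mathcal S_k=\{h\ge\sqrt f\}$, and this set has measure at least $e^{-O(N/\ln N)}$. The function $h$ is 1-Lipschitz on the unit sphere. Lévy's inequality states that $\Pr[h\ge\mathrm E[h]+t]\le2e^{-cNt^2}$ for such functions, with an absolute constant $c>0$ [25]. Therefore $\mathrm E[h]\ge\sqrt f-O(1/\sqrt{\ln N})$. ∎

## Appendix E: Proof of Theorem 2

Since $\ln\frac1{1-f}\ge f$, Eq. (1) gives, for $df>1$,
$$K_0\ge\frac{2df}{1+\ln(df)}.\tag{E1}$$
Thus $K_0\to\infty$, and the lower bound in Eq. (14) follows from Eq. (10). Equation (E1) also shows that $K_0/n\to\infty$ when $df/(n\ln n)\to\infty$.

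For the upper bound, we may pass to a subsequence along which $f$ converges. There are three cases.

### 1. The case $f\to1$

Let $b=\lceil\frac12\log_2\frac1{1-f}\rceil+3$. In the exact state-preparation circuit, replace each multiplexer with $m\ge n/2$ controls by the circuit of Lemma 1, with precision parameter $b+n-m$. A $Y$ multiplexer needs only an additional change of basis on its target.

There are two multiplexers for each $m$, so the total error in operator norm is at most
$$2\sum_{m<n}2\pi2^{-(b+n-m)}\le4\pi2^{-b}.$$
Increase every precision parameter by one, to $b+1+n-m$. The error is then at most $2\pi2^{-b}\le\sqrt{1-f}$. Unit vectors at distance at most $\epsilon$ have fidelity at least $1-\epsilon^2$, so every state is reached with fidelity at least $f$.

The uncompressed multiplexers and the changes of basis have total size $O(2^{n/2})$. The remaining size is at most
$$(1+o(1))\sum_{m<n}\frac{2\cdot2^m(b+1+n-m)}{b+n/2}\le(1+o(1))\frac{2d(b+3)}{b+n/2}.$$
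Since $b\to\infty$, the total is $(1+o(1))K_0$.

### 2. The case $f\to f_\infty\in(0,1)$

Fix $f_1\in(f_\infty,1)$. Put $\nu=\lceil2\log_2n\rceil$, $N=2^\nu$ and $m=n-\nu$. Take $P_1,\dots,P_k$ and $h$ from Lemma 2, applied to $f_1$.

*The ideal circuit.* Write the target as
$$|\varphi\rangle=\sum_{s\in\{0,1\}^m}a_s|s\rangle|\varphi_s\rangle,$$
with $a_s\ge0$ and unit vectors $\varphi_s\in\mathbb C^N$. For Haar-random $V\in U(N)$, the mean of $\sum_sa_s^2h(V^\dagger\varphi_s)$ is $\mathrm E[h]$. Choose $V$ for which this sum is at least $\mathrm E[h]$. Then choose angles $\omega_{j,s}$ and phases $\gamma_s$ with
$$e^{i\gamma_s}\langle\varphi_s|Ve^{-i\omega_{k,s}P_k}\cdots e^{-i\omega_{1,s}P_1}|0\rangle=h(V^\dagger\varphi_s).$$

The ideal circuit has three steps.

1. Prepare $\sum_sa_se^{i\gamma_s}|s\rangle$ exactly on the first $m$ qubits.
2. For $j=1,\dots,k$, apply $\sum_s|s\rangle\langle s|\otimes e^{-i\omega_{j,s}P_j}$. This is $R(\omega_j)$ conjugated by a fixed $\nu$-qubit unitary.
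3. Apply $V$ to the last $\nu$ qubits.

Its overlap with $\varphi$ is $\sum_sa_s^2h(V^\dagger\varphi_s)\ge\sqrt{f_1}-o(1)$. Its layout does not depend on $\varphi$.

*Unbiased rounding.* Replace each $R(\omega_j)$ by the circuit of Lemma 1 with $b=\lceil\nu/2\rceil$. Let $\delta=2\pi2^{-b}\le2\pi/\sqrt N$.

For a table $\omega$ and a sign vector $\varsigma\in\{\pm1\}^{2^m}$, choose an attainable table $\omega^\varsigma$ within $\delta$ of $\omega+\delta\varsigma$. Then
$$0\le\varsigma_s(\omega^\varsigma_s-\omega_s)\le2\delta\quad\text{for all }s.$$
The table $\omega$ lies in the convex hull of the $\omega^\varsigma$. Otherwise some vector $v$ would satisfy $v\cdot(\omega^\varsigma-\omega)<0$ for all $\varsigma$, which fails when $\varsigma$ has the signs of $v$.

Hence there is a random attainable table $\omega'$ with $\mathrm E[\omega']=\omega$ and $\|\omega'-\omega\|_\infty\le2\delta$. The inequality $|e^{it}-1-it|\le t^2/2$ gives
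$$\|\mathrm E[R(\omega')]-R(\omega)\|\le2\delta^2.$$
Round the $k$ tables independently. The mean overlap then differs from the ideal one by at most $2k\delta^2=O(1/\ln N)$. Some realisation therefore has overlap of modulus at least $\sqrt{f_1}-o(1)$. This estimate is uniform in $\varphi$, so $f(\Omega)\ge f$ for large $n$.

*The size.* Step 1 has size $O(d/n^2)$. The $\nu$-qubit unitaries have total size $O((k+1)N^2)=\mathrm{poly}(n)$. The compressed multiplexers have total size at most
$$(1+o(1))\,k\,2^m\frac{2b}m\le(1+o(1))\frac{2N\ln\frac1{1-f_1}}{\ln N}\cdot\frac dN\cdot\frac{\log_2N}n=(1+o(1))\frac{2d\ln\frac1{1-f_1}}{\ln d}.$$
Letting $f_1\downarrow f_\infty$ proves $K^*_{\rm el}\le(1+o(1))K_0$. By passing to subsequences, this bound holds whenever $f$ stays in a compact subset of $(0,1)$.

### 3. The case $f\to0$

Fix $0<\zeta<\frac12$. Choose $n'\le n$ such that $f'=2^{n-n'}f$ lies in $(\zeta,2\zeta]$. Since $2^{n'}f'=df\to\infty$, we have $n'\to\infty$.

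Apply one $Y$ rotation to each of the first $n-n'$ qubits. On the other qubits, use an optimal elementary ansatz for $(n',f')$. In the decomposition $|\varphi\rangle=\sum_sa_s|s\rangle|\varphi_s\rangle$ over the first $n-n'$ qubits, some $s$ has $a_s^2\ge2^{n'-n}$. Preparing this $|s\rangle$ and approximating $\varphi_s$ gives fidelity at least $2^{n'-n}f'=f$.

By the preceding case and $\ln\frac1{1-f'}\le f'/(1-2\zeta)$, the size is at most
$$n+(1+o(1))K_0(n',f')\le n+\frac{1+o(1)}{1-2\zeta}\cdot\frac{2df}{\ln(df)}.$$
Here $K_0(n,f)=(1+o(1))\,2df/\ln(df)$. Letting $\zeta\to0$ completes the proof. ∎

## Appendix F: Proof of Theorem 3

For fixed $c>0$, put $f_c=1-\exp(-cK\ln K/2d)$. The exponent is bounded because $K=O(d/n)$. Hence both $df_c$ and $df_c/(1-f_c)$ are $\Theta(K\ln K)$, and Eq. (1) gives
$$K_0(n,f_c)=(c+o(1))K.$$

If $c<1$, Theorem 2 and $n=o(K)$ give $K^*_{\rm el}(n,f_c)\le K$ for large $n$. Thus $x_{\max}\ge f_c$, and an elementary circuit achieves this bound. If $c>1$, Theorem 2 gives $K^*(n,f_c)>K$ for large $n$, so $x_{\max}\le f_c$.

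By concavity, the ratio $f_c/f_1$ lies between $c$ and $1$, where now $f_1=1-K^{-K/2d}$. Letting $c\to1$ from both sides proves Eq. (15). ∎

## References

[1] M. Cerezo et al., *Variational quantum algorithms*, Nat. Rev. Phys. **3**, 625 (2021).

[2] Y. Yang, Z. Zhang, A. Wang, X. Xu, X. Wang and Y. Li, *Maximising quantum-computing expressive power through randomised circuits*, arXiv:2312.01947.

[3] X.-M. Zhang, A. G. Rattew, B. Wu, G. Styliaris, X. Sun, B. Koczor and X. Yuan, *From bits to qubits: The theory and practice of quantum data encoding*, arXiv:2609.08058.

[4] M. Möttönen, J. J. Vartiainen, V. Bergholm and M. M. Salomaa, *Transformation of quantum states using uniformly controlled rotations*, arXiv:quant-ph/0407010.

[5] E. Knill, *Approximation by quantum circuits*, arXiv:quant-ph/9508006.

[6] D. Gross, S. T. Flammia and J. Eisert, *Most quantum states are too entangled to be useful as computational resources*, Phys. Rev. Lett. **102**, 190501 (2009).

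[7] Y. Du, Z. Tu, X. Yuan and D. Tao, *Efficient measure for the expressivity of variational quantum algorithms*, Phys. Rev. Lett. **128**, 080506 (2022).

[8] G. Rosenthal, *Efficient quantum state synthesis with one query*, arXiv:2306.01723.

[9] O. B. Lupanov, *On a method of circuit synthesis*, Izv. VUZ Radiofiz. **1**, 120 (1958).

[10] M. A. Nielsen and I. L. Chuang, *Quantum Computation and Quantum Information* (Cambridge University Press, 2000), Sec. 4.5.4.

[11] M. Möttönen, J. J. Vartiainen, V. Bergholm and M. M. Salomaa, *Quantum circuits for general multiqubit gates*, Phys. Rev. Lett. **93**, 130502 (2004).

[12] S. Bravyi, D. Browne, P. Calpin, E. Campbell, D. Gosset and M. Howard, *Simulation of quantum circuits by low-rank stabilizer decompositions*, Quantum **3**, 181 (2019).

[13] A. Barvinok, *Estimating $L^\infty$ norms by $L^{2k}$ norms for functions on orbits*, Found. Comput. Math. **2**, 393 (2002).

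[14] P. L. Bartlett, V. Maiorov and R. Meir, *Almost linear VC-dimension bounds for piecewise polynomial networks*, Neural Comput. **10**, 2159 (1998).

[15] B. Lindström, *On a combinatorial problem in number theory*, Canad. Math. Bull. **8**, 477 (1965); *On Möbius functions and a problem in combinatorial number theory*, ibid. **14**, 513 (1971).

[16] D. G. Cantor and W. H. Mills, *Determination of a subset from certain combinatorial properties*, Canad. J. Math. **18**, 42 (1966).

[17] D. A. Barrington, *Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹*, J. Comput. Syst. Sci. **38**, 150 (1989).

[18] F. Ablayev, C. Moore and C. Pollett, *Quantum and stochastic branching programs of bounded width*, in Proc. ICALP (2002).

[19] G. Cohen and P. Frankl, *Good coverings of Hamming spaces with spheres*, Discrete Math. **56**, 125 (1985).

[20] E. Campbell, *Shorter gate sequences for quantum computing by mixing unitaries*, Phys. Rev. A **95**, 042306 (2017).

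[21] M. B. Hastings, *Turning gate synthesis errors into incoherent errors*, Quantum Inf. Comput. **17**, 488 (2017).

[22] M. Leshno, V. Ya. Lin, A. Pinkus and S. Schocken, *Multilayer feedforward networks with a nonpolynomial activation function can approximate any function*, Neural Netw. **6**, 861 (1993).

[23] F. J. MacWilliams and N. J. A. Sloane, *The Theory of Error-Correcting Codes* (North-Holland, 1977).

[24] W. Rudin, *Function Theory in the Unit Ball of $\mathbb C^n$* (Springer, 1980).

[25] M. Ledoux, *The Concentration of Measure Phenomenon* (American Mathematical Society, 2001).
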